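\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\PP}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\R}{{\mathbb R}}
\numberwithin{equation}{section}

\title{On the Recurrence Classification of the $GI/GI/\infty$ Queue: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an infinite server queue whose inter-arrival times and service times form two independent iid sequences of positive random variables, with no moment conditions. S.~Foss and P.W.~Glynn (2026) gave criteria for transience, Harris recurrence, and positive Harris recurrence of its maximum dater, the largest remaining service time just after an arrival. We give a short, self-contained proof of their theorem. The recurrence criterion comes from a last-visit decomposition, because the return times to an interval $[0,y]$ do not depend on the starting point within it. The necessity of the positive recurrence criterion comes from summing the stationary equation along the arrival epochs, where it telescopes. The same sum recovers the known integral test for positive recurrence.
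\end{abstract}

Keywords: Infinite server queue, Harris recurrence, random exchange process

\section{Introduction}

In a queue with infinitely many servers nobody waits, so instability can only be caused by customers whose service times are very long relative to the gaps between arrivals. A natural state variable is therefore the largest remaining service time $X_n$ just after the $n$'th arrival. This is the \textit{maximum dater} of the system, in the sense of F.~Baccelli and S.~Foss (1995). If customer $n$ arrives $t_n$ time units after customer $n-1$ and has service time $s_n$, then
\begin{equation}\label{rec}
X_{n+1}=\max(X_n-t_{n+1},\,s_{n+1}),\qquad n\ge 0.
\end{equation}
When the two input sequences are independent and each is independent and identically distributed (iid), $X=(X_n:n\ge0)$ is a Markov chain. The main theorem of S.~Foss and P.W.~Glynn (2026) classifies this chain without moment assumptions. It is Theorem 2 in their arXiv version of September 2025, whose numbering we use. Our purpose is to give a simpler proof of all three of its parts.

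The recursion \eqref{rec} is also known as the general random exchange model; see I.S.~Helland and T.S.~Nilsen (1976). When $t_n\equiv1$ and the $s_n$'s are integer-valued with an atom at $0$, the recurrence criterion is obtained at once by counting expected visits to the state $0$. This is Proposition A of M.P.W.~Zerner (2018), who traces it to H.~Kesten's appendix to J.~Lamperti (1970) and to H.G.~Kellerer (2006). For general inputs, returns to bounded sets can be studied through Kellerer's theory of order-preserving chains, or through local contractivity, as in Section 2 of G.~Alsmeyer, D.~Buraczewski and A.~Iksanov (2017). The existence of a stationary distribution can be decided by the theory of perpetuities of C.M.~Goldie and R.A.~Maller (2000). We use none of these theories.

The only proof of the full classification that we know is that of Foss and Glynn. For recurrence, they construct regeneration times on a skeleton of the chain and apply a renewal criterion. This requires a geometric estimate to remove the initial workload, and a coupling and harmonic function argument to reach every initial state. For positive recurrence, they rely on their analysis of stationary ergodic inputs, which uses both Borel--Cantelli lemmas and an ergodic zero-one law, and then on a logarithmic estimate for an infinite product.

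We keep their product formula for the distribution of $X_n$ and their minorization, and replace the steps just listed by arguments built on two identities. The first, \eqref{last}, expresses the fact that the whole interval $[0,y]$ acts as a single state as far as returns to it are concerned. The counting argument of the lattice case therefore works as it stands. The second, \eqref{tele}, is the stationary equation evaluated at an arrival epoch, and it telescopes.

Section 2 solves the recursion, and Section 3 proves the theorem. Section 4, which is not needed for the proof, draws a further consequence of \eqref{tele} and relates it to the single server queue.

\section{The Distribution of the Maximum Dater}

We work throughout with the $GI/GI/\infty$ queue:

\begin{assumption}\label{a}
$(s_n:n\ge1)$ and $(t_n:n\ge1)$ are independent sequences, each consisting of iid random variables (rv's) with values in $(0,\infty)$.
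\end{assumption}

The initial state $X_0\in\R_+=[0,\infty)$ is independent of the inputs, and $\PP_x$ and $\E_x$ refer to $X_0=x$. Let $F$ be the distribution function of $s_1$, and put $\bar F=1-F$. The arrival epochs are $T_0=0$ and $T_n=t_1+\cdots+t_n$, and $T_n\to\infty$ a.s. Put $M_0=0$ and
\[
M_n=\max_{1\le j\le n}\,[s_j-(T_n-T_j)],\qquad
\widetilde X_\infty=\sup_{i\ge0}\,[s_{i+1}-T_i].
\]
The possibly infinite rv $\widetilde X_\infty$ is the one suggested by the time reversal of R.M.~Loynes (1962). For $y\ge0$, write
\[
u_n(y)=\PP(M_n\le y),\qquad H(y)=\PP(\widetilde X_\infty\le y).
\]
We begin with three standard computations.

\begin{proposition}\label{p1}
Under Assumption \ref{a}:
\begin{enumerate}[label=\alph*)]
\item For $n\ge0$,
\begin{equation}\label{sol}
X_n=\max(X_0-T_n,\,M_n).
\end{equation}
In particular, $X_n=M_n$ whenever $T_n\ge X_0$.
\item For $n\ge0$ and $y\ge0$,
\begin{equation}\label{prod}
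u_n(y)=\E\prod_{i=0}^{n-1}F(y+T_i)\ \ge\ \E\prod_{i=0}^{\infty}F(y+T_i)=H(y).
\end{equation}
\item A probability distribution on $\R_+$ with distribution function $G$ is stationary for $X$ if and only if
\begin{equation}\label{stat}
G(y)=F(y)\,\E\,G(y+t_1),\qquad y\ge0.
\end{equation}
The function $H$ always satisfies \eqref{stat}.
\end{enumerate}
\end{proposition}

\begin{proof}
Part a) follows from \eqref{rec} by induction. For b), condition on the arrival epochs. The events $\{M_n\le y\}$ and $\{\widetilde X_\infty\le y\}$ then have probabilities $\prod_{j=1}^nF(y+T_n-T_j)$ and $\prod_{i\ge0}F(y+T_i)$. Take expectations, reversing the order of $t_1,\dots,t_n$ in the first product.

For c), $X_1\le y$ holds exactly when the independent events $\{s_1\le y\}$ and $\{X_0\le y+t_1\}$ both occur, which gives \eqref{stat}. To see that $H$ is a solution, take the factor $F(y)$ out of the infinite product and condition on $t_1$. The sequence $(T_{i+1}-t_1:i\ge0)$ is a copy of $(T_i:i\ge0)$ independent of $t_1$, so the remaining product has conditional mean $H(y+t_1)$.
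\end{proof}

\section{Recurrence Classification of the $GI/GI/\infty$ Queue}

The chain $X$ is \textit{Harris recurrent} if there is a non-zero finite measure $\varphi$ on $\R_+$ such that $\PP_x(X_n\in A\text{ infinitely often})=1$ for every $x\in\R_+$ and every Borel set $A$ with $\varphi(A)>0$. It is \textit{positive Harris recurrent} if it also has a stationary probability distribution.

We will use L\'evy's zero-one law: if $(\mathcal F_n)$ is a filtration and $B\in\sigma(\bigcup_n\mathcal F_n)$, then $\PP(B\mid\mathcal F_n)$ converges a.s.\ to the indicator $I(B)$; see Section 4.6 of R.~Durrett (2019).

\begin{theorem}[Foss and Glynn]\label{main}
Let Assumption \ref{a} hold.
\begin{enumerate}[label=\alph*)]
\item If $y\ge0$ and $\sum_{n=1}^\infty\E\prod_{i=1}^nF(y+T_i)<\infty$, then
\[
\E_x\sum_{n=0}^\infty I(X_n\le y)<\infty\qquad\text{for all }x\in\R_+.
\]
\item If $\sum_{n=1}^\infty\E\prod_{i=0}^{n-1}F(y+T_i)=\infty$ for some $y\ge0$, then $X$ is Harris recurrent on $\R_+$.
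\item $X$ is positive Harris recurrent on $\R_+$ if and only if $\sum_{i=1}^\infty\bar F(T_i)<\infty$ a.s. In that case, its stationary distribution is $\PP(\widetilde X_\infty\in\cdot)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{sol} and \eqref{prod}, $\PP_x(X_n\le y)\le u_n(y)\le\E\prod_{i=1}^{n-1}F(y+T_i)$ for $n\ge2$. Summing over $n$ proves a).

For b), the hypothesis says that $\sum_nu_n(y)=\infty$. If $X_0\le y$, then \eqref{sol} shows that $X_n\le y$ if and only if $M_n\le y$. Hence the escape probability
\[
q=\PP_x(X_n>y\text{ for all }n\ge1)
\]
is the same for all $x\in[0,y]$. Decomposing according to the time $n$ of the last visit to $[0,y]$, and using the Markov property at each fixed $n$, we get
\begin{equation}\label{last}
\PP_0(X\text{ visits }[0,y]\text{ only finitely often})=\sum_{n=0}^\infty u_n(y)\,q.
\end{equation}
The left side is at most $1$, so $q=0$, and then every term on the right vanishes. Thus $M_n\le y$ infinitely often a.s. Since $X_n=M_n$ for all large $n$, the chain visits $[0,y]$ infinitely often a.s.\ from every initial state.

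Now choose $m\ge1$ with $\PP(T_m\ge y)>0$, and put $\varphi(A)=\PP(M_m\in A,\ T_m\ge y)$. By \eqref{sol}, $\PP_z(X_m\in A)\ge\varphi(A)$ for all $z\in[0,y]$. So the event $B_k=\{X_j\in A\text{ for some }j\ge k\}$ satisfies
\[
\PP_x(B_k\mid X_0,\dots,X_n)\ge\varphi(A)\,I(X_n\le y),\qquad n\ge k,\ x\in\R_+.
\]
Letting $n\to\infty$, L\'evy's law gives $I(B_k)\ge\varphi(A)$ a.s. If $\varphi(A)>0$, it follows that $\PP_x(B_k)=1$ for every $k$, which proves b).

For c), suppose first that $\sum_i\bar F(T_i)<\infty$ a.s. Since $\bar F(y+T_i)\le\bar F(T_i)$, dominated convergence for series gives
\[
\prod_{i=0}^\infty F(y+T_i)\ \ge\ 1-\sum_{i=0}^\infty\bar F(y+T_i)\ \longrightarrow\ 1\quad\text{a.s.\ as }y\to\infty.
\]
Hence $H(y)\to1$. So $\widetilde X_\infty$ is finite a.s., and its distribution is stationary by Proposition \ref{p1}\,c). For $y$ with $H(y)>0$, \eqref{prod} gives $\sum_nu_n(y)=\infty$, and $X$ is Harris recurrent by b). There is no other stationary distribution, because any two copies of $X$ driven by the same inputs eventually coincide.

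Conversely, suppose that $X$ has a stationary distribution on $\R_+$, with distribution function $G$. Put $y=T_i$ in \eqref{stat} and take expectations. As $t_{i+1}$ is independent of $T_i$, we get $\E\,G(T_i)=\E[F(T_i)G(T_{i+1})]$, that is,
\begin{equation}\label{tele}
\E[\bar F(T_i)\,G(T_{i+1})]=\E\,G(T_{i+1})-\E\,G(T_i).
\end{equation}
The right side telescopes, so $\E\sum_{i\ge0}\bar F(T_i)G(T_{i+1})\le1$. Since $G(T_{i+1})\to1$ a.s., we conclude that $\sum_i\bar F(T_i)<\infty$ a.s.
\end{proof}

\begin{remark}
Foss and Glynn state b) at a level $y=w_0$ with $F(w_0)\ge1/2$, a restriction that is not needed above. They also write the theorem in terms of the time-reversed inputs, which under Assumption \ref{a} have the same distribution as the original ones. Our $\widetilde X_\infty$ has the distribution of the rv $\sup_{j\ge1}[\tilde s_j-\sum_{k=1}^{j-1}\tilde t_k]$ used in their proofs. (In the displayed definition in their arXiv version, the inner sum starts at $k=0$. This is a misprint, as the case $s_n\equiv t_n\equiv1$ shows.)
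\end{remark}

\begin{remark}
Identity \eqref{last} is the classical recurrence test for a recurrent event; compare XIII.3 of W.~Feller (1968). What shortens the proof is that it applies directly to $\{X_n\le y\}$, although $X$ itself need not regenerate at these times. Identity \eqref{tele} also has a queueing interpretation. Its left side is the steady-state probability that, just after an arrival, the oldest customer present came $i$ arrivals earlier.
\end{remark}

\section{Comparison with the Single Server Queue}

The telescoping sum bounds an expectation, which is more than Theorem \ref{main} requires. It yields a criterion in terms of the marginal distributions. This criterion is also a consequence of Theorem 2.1 of C.M.~Goldie and R.A.~Maller (2000), applied to the pairs $(e^{-t_n},e^{s_n})$, but the direct derivation is brief. Put $m_-(x)=\E\min(t_1,x)$ for $x>0$.

\begin{proposition}\label{p2}
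Under Assumption \ref{a}, the following are equivalent:
\begin{enumerate}[label=\alph*)]
\item $X$ is positive Harris recurrent;
\item $\E\sum_{i=0}^\infty\bar F(T_i)<\infty$;
\item $J_+:=\E[s_1/m_-(s_1)]<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $x>0$, let $\nu(x)=\min\{n:T_n\ge x\}$ and $V(x)=\E\,\nu(x)=\sum_{i\ge0}\PP(T_i<x)$. The sum $\sum_{j=1}^{\nu(x)}\min(t_j,x)$ lies between $x$ and $2x$. Its mean is $V(x)m_-(x)$, because $\{\nu(x)\ge j\}$ is independent of $t_j$. This gives the bounds of K.B.~Erickson (1973),
\[
\frac{x}{m_-(x)}\le V(x)\le\frac{2x}{m_-(x)}.
\]
Since $\E\sum_{i\ge0}\bar F(T_i)=\E\,V(s_1)$, b) and c) are equivalent.

By Theorem \ref{main}, b) implies a). If a) holds, let $G$ be the stationary distribution function, and choose $y>0$ with $G(y)\ge1/2$. Then
\[
\bar F(T_i)\le I(T_i<y)+2\bar F(T_i)G(T_{i+1}),
\]
so \eqref{tele} gives $\E\sum_{i\ge0}\bar F(T_i)\le V(y)+2<\infty$.
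\end{proof}

\begin{example}
Suppose that $\PP(s_1>x)\sim d_1x^{-\alpha}$ and $\PP(t_1>x)\sim d_2x^{-\beta}$ as $x\to\infty$, where $d_1,d_2,\alpha>0$ and $0<\beta<1$. The non-decreasing function $x/m_-(x)$ is asymptotic to $(1-\beta)x^\beta/d_2$. So $X$ is positive Harris recurrent if and only if $\E\,s_1^\beta<\infty$, that is, if and only if $\alpha>\beta$.
\end{example}

Foss and Glynn deduce from Erickson's theorem that, when $\E|s_1-t_1|=\infty$, the $GI/GI/1$ queue is positive recurrent exactly when $J_+<\infty$. They contrast this condition on an expectation with the almost sure condition in Theorem \ref{main}\,c). Proposition \ref{p2} shows that, under Assumption \ref{a}, the two conditions coincide.

\end{document}
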